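\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\P{\mathrm{P}}
\def\E{\mathrm{E}}
\def\e{\mathrm{e}}
\def\Re{\mathrm{Re}}
\def\Im{\mathrm{Im}}
\newcommand{\ind}{\mathbf{1}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\begin{document}

\title{A short proof of the risk bound for job-size estimation in a Poisson-sampled M/G/1 queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ravner proposed a Fourier inversion estimator for the job-size distribution of an M/G/1 queue whose workload is recorded at Poisson epochs. His main theorem bounds its mean square error by $Cn^{-\eta/(1+\eta)}$, where $n$ is the number of observations and $\eta$ is a smoothness index. We give a short proof that needs no ergodic convergence rates and no covariance series. The estimation error at frequency $s$ is a martingale divided by the empirical characteristic function of the workload. Comparing this martingale with its value at frequency zero shows that the denominator is rarely small, so one variance bound controls both parts of the ratio. The argument uses two moments of the job size instead of three, and it bounds the error in the supremum norm.
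\end{abstract}

\noindent\textbf{Keywords} M/G/1 queue; Poisson sampling; Nonparametric estimation; Martingale; Fourier inversion.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

An observer who probes a queue from time to time sees how much work is waiting, but does not see the individual jobs. Recovering the job-size distribution from such probes is an inverse problem with dependent data. Ravner~\cite{R} constructed an estimator for this problem and bounded its worst-case risk over a smoothness class. Most of his proof is a study of the autocovariances of the sampled workload. This paper obtains the same bound, for the same estimator, from the estimating equation and the mean of the stationary workload.

\subsection{Model and objective}\label{sec:model}

Let $J(t)=\sum_{k=1}^{N(t)}B_k$ be the work that has arrived by time $t$. Here $N$ is a Poisson process of known rate $\lambda>0$, and the $B_k$ are independent copies of a job size $B\geq0$. We write $G$ for the unknown continuous distribution function of $B$ and $\gamma(s)=\E[\e^{isB}]$ for its characteristic function (CF). The load is $\rho=\lambda\E[B]$. With $X(t)=J(t)-t$, the workload is
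\begin{equation}\label{eq:V}
V(t)=X(t)+\max\Big\{V(0),-\inf_{u\leq t}X(u)\Big\}.
\end{equation}
The data are $V_j=V(T_j)$, $0\leq j\leq n$, where $T_0=0$ and $T_1<T_2<\cdots$ form a Poisson process of rate $\xi>0$. The input, the sampling times and $V(0)$ are independent.

We now recall the estimator of \cite{R}. Put
\[
p_n=\frac1n\sum_{j=1}^n\ind\{V_j=0\},\qquad D_n(s)=\frac1n\sum_{j=1}^n\e^{isV_j}.
\]
The exponent $\varphi(s)=\lambda(\gamma(s)-1)-is$ of $X$ is estimated by
\begin{equation}\label{eq:phihat}
\widehat\varphi_n(s)=\frac{\frac{\xi}{n}(\e^{isV_n}-\e^{isV_0})-is\,p_n}{D_n(s)}.
\end{equation}
For a threshold $\epsilon>0$ and a cutoff $h>0$, the estimators of $\gamma$ and $G$ are
\begin{align}
\widehat\gamma_n^\epsilon(s)&=
\begin{cases}
1+(\widehat\varphi_n(s)+is)/\lambda, & |D_n(s)|>\epsilon,\\
(1-\epsilon)(1+i), & |D_n(s)|\leq\epsilon,
\end{cases}\label{eq:gammahat}\\
\widehat G_n^{(h)}(x)&=\frac12-\frac1\pi\int_0^h\Im\{\widehat\gamma_n^\epsilon(s)\e^{-isx}\}\frac{\diff s}{s}.\label{eq:Ghat}
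\end{align}
The second is modelled on the Gil-Pelaez formula~\cite{GP}: for continuous $G$,
\begin{equation}\label{eq:inv}
G(x)=\frac12-\frac1\pi\int_0^\infty\Im\{\gamma(s)\e^{-isx}\}\frac{\diff s}{s}.
\end{equation}
This integral is improper in general, and converges absolutely under Assumption~\ref{as:G} below. The objective is to bound the risk $\sup_{G\in\mathcal G}\E|\widehat G_n^{(h)}(x)-G(x)|^2$ over a class $\mathcal G$.

\subsection{Main contributions}

\begin{itemize}
\item We prove the risk bound of \cite[Thm.~2]{R} from one martingale identity, which is itself derived in a few lines. The original proof rests on eight lemmas. It uses the polynomial ergodicity theorem of \cite{TT}, a summation identity from \cite{MR}, and the explicit evaluation of six infinite series. None of these is needed here.
\item The new step is the treatment of the denominator $D_n(s)$. After division by $s$, the estimating equation contains $p_n$ in the same way at every frequency, including $s=0$, where $D_n(0)=1$. Subtracting the equation at $0$ from the equation at $s$ eliminates $p_n$ and shows that $D_n(s)$ is unlikely to be small.
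\item The proof gives somewhat more than the original statement. A second moment replaces the third, and the supremum over $x$ is taken inside the expectation.
\end{itemize}

\subsection{Related literature}

Nonparametric inference from the sampled M/G/1 workload was initiated by Hansen and Pitts~\cite{HP}. For Poisson sampling, Ravner, Boxma and Mandjes~\cite{RBM} built an estimator of the input exponent on a transform computed in \cite{KBM}. The form \eqref{eq:phihat} is due to Nieman, Mandjes and Ravner~\cite{NMR}, who worked with Laplace transforms. Both \cite{RBM} and \cite{NMR} use martingale differences to prove central limit theorems. The representation of the error as a ratio with a martingale numerator appears in \cite{NMR} and \cite{R}, and we take it from there. In particular, Lemma~\ref{lem:mg} is a rescaled form of a known identity. Our derivation of it is the usual argument for Dynkin's formula, in the spirit of the generator-based moment conditions of Duffie and Glynn~\cite{DG}.

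For equally spaced observations, Jacobovic and Kobzantsev~\cite{JK} recently obtained an $L^1$-risk of order $\log n/\sqrt n$ without assuming stability or a known arrival rate. They reduce the problem to a decompounding theorem of den Boer and Mandjes~\cite{dBM}. Their estimator, sampling scheme and smoothness conditions differ from those considered here. We know of no proof of the bound for \eqref{eq:Ghat} other than the one in \cite{R}.

\subsection{Organization of the paper}

Section~\ref{sec:main} states the two theorems and deduces them from two propositions, which are proved in Section~\ref{sec:proofs}. The whole proof of the risk bound is contained in Sections~\ref{sec:outline} and~\ref{sec:proofs}. Section~\ref{sec:lower} is a supplement on lower bounds for the CF estimator, and Section~\ref{sec:conclusion} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main results}\label{sec:main}

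\begin{assumption}\label{as:G}
There are constants $\delta\in(0,\frac12)$ and $M,\eta,C_0\in(0,\infty)$ such that every member $G$ of the class $\mathcal G$ of continuous job-size distributions satisfies
\begin{enumerate}
\item[(a)] $\rho<1-\delta$;
\item[(b)] $\E[B^2]\leq M$;
\item[(c)] $|\gamma(s)|\leq C_0s^{-\eta}$ for all $s\geq1$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:stat}
The sequence $(V_j)_{j\geq0}$ is stationary.
\end{assumption}

Condition (b) follows from the uniform bound on $\E[B^3]$ imposed in \cite{R}. Condition (c) is the smoothness condition of \cite{R} in the form in which it is used there; see Section~\ref{sec:rate}.

\begin{theorem}\label{thm:cf}
Let Assumptions~\ref{as:G}(a), \ref{as:G}(b) and~\ref{as:stat} hold, and let $0<\epsilon<\delta/4$. There is a finite constant $C_1=C_1(\lambda,\xi,\delta,M,\epsilon)$ such that, for all $G\in\mathcal G$, $s\geq0$ and $n\geq1$,
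\begin{equation}\label{eq:cf}
\E|\widehat\gamma_n^\epsilon(s)-\gamma(s)|^2\leq C_1\Big(\frac{s^2}{n}+\min\Big\{s,\frac1n\Big\}\Big).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:risk}
Let Assumptions~\ref{as:G} and~\ref{as:stat} hold, let $0<\epsilon<\delta/4$, and put $h_n=n^{1/(2+2\eta)}$. There is a finite constant $C_2$, depending only on $C_1$, $C_0$ and $\eta$, such that for all $n\geq1$,
\begin{equation}\label{eq:risk}
\sup_{G\in\mathcal G}\E\Big[\sup_{x\geq0}\big|\widehat G_n^{(h_n)}(x)-G(x)\big|^2\Big]\leq C_2\,n^{-\frac{\eta}{1+\eta}}.
\end{equation}
In particular, the risk at every $x\geq0$ is at most $C_2n^{-\eta/(1+\eta)}$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:cf} implies the upper bound of order $\max\{1,s^2\}/n$ in \cite[Thm.~1]{R}. Unlike that bound, \eqref{eq:cf} vanishes as $s\downarrow0$. This is needed because its square root is integrated against $\diff s/s$.
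\end{remark}

\subsection{On the uniformity of the rate}\label{sec:rate}

In \cite{R} the smoothness condition is written as $\lim_{s\to\infty}s^\eta|\gamma(s)|\leq C_0$, and is applied as the inequality $|\gamma(s)|\leq C_0s^{-\eta}$ for all $G\in\mathcal G$ and $s\geq h_n$. If this inequality holds beyond some point $s_0$ common to the class, then (c) holds with constant $\max\{C_0,s_0^\eta\}$, because $|\gamma|\leq1$. So (c) only makes explicit that the tail bound is uniform over $\mathcal G$. Without such uniformity the worst-case risk need not tend to zero.

\begin{example}\label{ex:gamma}
Consider the Gamma distributions with shape $\eta+1$ and small mean $t>0$. They satisfy (a), their third moments are bounded, and each has $s^\eta|\gamma(s)|\to0$. In stationarity $\P(V_j>0)=\lambda t$, so $V_0=\dots=V_n=0$ with probability at least $1-(n+1)\lambda t$. On this event $\widehat\gamma_n^\epsilon\equiv1$ and $\widehat G_n^{(h)}(0)=\frac12$, whereas $G(0)=0$. Letting $t\downarrow0$ shows that the risk at $x=0$ is at least $\frac14$ for every $n$.\hfill$\diamond$
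\end{example}

The proof below uses (c) only for $s\geq h_n$. Hence, if the limit condition is assumed separately for each $G$, the bound still holds for that $G$ and all large $n$, with $2C_0$ in place of $C_0$.

\subsection{Outline of proofs}\label{sec:outline}

For $s\geq0$ define
\[
a(s)=1-\lambda\E\int_0^B\e^{isu}\diff u .
\]
Then
\begin{equation}\label{eq:a}
\varphi(s)=-is\,a(s),\qquad a(0)=1-\rho,\qquad |1-a(s)|\leq\rho<1,\qquad |a(s)|\leq2 .
\end{equation}
Next let
\begin{equation}\label{eq:Y}
Y_j(s)=\ind\{V_j=0\}-a(s)\e^{isV_j}-\xi\int_{V_{j-1}}^{V_j}\e^{isu}\diff u .
\end{equation}
The integrals telescope, so the average of these variables is
\begin{equation}\label{eq:S}
S_n(s):=\frac1n\sum_{j=1}^nY_j(s)=p_n-a(s)D_n(s)-\frac\xi n\int_{V_0}^{V_n}\e^{isu}\diff u .
\end{equation}
Multiplying \eqref{eq:S} by $-is$ and comparing with \eqref{eq:phihat} and \eqref{eq:gammahat} gives
\begin{equation}\label{eq:ratio}
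\widehat\gamma_n^\epsilon(s)-\gamma(s)=\frac{\widehat\varphi_n(s)-\varphi(s)}{\lambda}=\frac{-is\,S_n(s)}{\lambda D_n(s)}\qquad\text{on }\{|D_n(s)|>\epsilon\}.
\end{equation}
The next two propositions control the numerator and the denominator. Both hold under the hypotheses of Theorem~\ref{thm:cf}, for all $G\in\mathcal G$, $s\geq0$ and $n\geq1$. The constants $K_1$ and $K_2$ depend only on $\lambda,\xi,\delta$ and $M$.

\begin{proposition}\label{prop:num}
$\E|S_n(s)|^2\leq K_1/n$.
\end{proposition}

\begin{proposition}\label{prop:den}
$\P(|D_n(s)|\leq\epsilon)\leq K_2\min\{s,1/n\}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:cf}]
On $\{|D_n(s)|\leq\epsilon\}$ the squared error is at most $(\sqrt2+1)^2<6$. Using \eqref{eq:ratio} on the complement,
\[
\E|\widehat\gamma_n^\epsilon(s)-\gamma(s)|^2\leq\frac{s^2}{\lambda^2\epsilon^2}\E|S_n(s)|^2+6\,\P(|D_n(s)|\leq\epsilon).
\]
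The two propositions give \eqref{eq:cf} with $C_1=\max\{K_1/(\lambda\epsilon)^2,6K_2\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Write $h=h_n\geq1$. By \eqref{eq:Ghat}, \eqref{eq:inv} and Assumption~\ref{as:G}(c),
\[
\pi\sup_{x\geq0}\big|\widehat G_n^{(h)}(x)-G(x)\big|\leq\int_0^h|\widehat\gamma_n^\epsilon(s)-\gamma(s)|\frac{\diff s}{s}+\frac{C_0}{\eta}h^{-\eta}.
\]
By Minkowski's integral inequality and Theorem~\ref{thm:cf}, the $L^2$-norm of the integral is at most
\[
\sqrt{C_1}\bigg(\frac{h}{\sqrt n}+\int_0^{1/n}\frac{\diff s}{\sqrt s}+\frac1{\sqrt n}\int_{1/n}^h\frac{\diff s}{s}\bigg)=\sqrt{C_1}\,\frac{h+2+\log(nh)}{\sqrt n}.
\]
Since $n=h^{2+2\eta}$, we have $\log(nh)\leq(3+2\eta)h$ and $h/\sqrt n=h^{-\eta}$. The last expression is therefore at most $(6+2\eta)\sqrt{C_1}\,h^{-\eta}$. As $h^{-2\eta}=n^{-\eta/(1+\eta)}$, this proves \eqref{eq:risk} with $C_2=\pi^{-2}\big((6+2\eta)\sqrt{C_1}+C_0/\eta\big)^2$.
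\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs and auxiliary results}\label{sec:proofs}

\subsection{Preliminaries}

We use the following textbook facts \cite[Ch.~VIII]{A}. If $\rho<1$, then from any initial law $V(t)$ converges in distribution to a variable $V$ with $\P(V=0)=1-\rho$ and $\E[V]=\lambda\E[B^2]/(2(1-\rho))$. The times $T_j$ are independent of the workload and tend to infinity, so $V_j$ has the same limit. Under Assumption~\ref{as:stat} each $V_j$ therefore has the law of $V$, and
\begin{equation}\label{eq:mean}
\E[V_j]\leq\mu:=\frac{\lambda M}{2\delta},\qquad j\geq0 .
\end{equation}

\begin{lemma}\label{lem:mg}
For all $s\geq0$ and $j\geq1$, $\E[Y_j(s)\mid V_0,\dots,V_{j-1}]=0$.
\end{lemma}

\begin{proof}
By the Markov property it suffices to show that $\E_v[Y_1(s)]=0$, where $\E_v$ refers to $V(0)=v$. Put
\[
f(w)=\int_0^w\e^{isu}\diff u,\qquad g(w)=\ind\{w=0\}-a(s)\e^{isw},
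\]
and note that $|g|\leq2$ by \eqref{eq:a}. When the workload is $w$, the process $f(V(t))$ drifts at rate $-\e^{isw}\ind\{w>0\}$, and an arriving job of size $B$ makes it jump by $\e^{isw}f(B)$. Since $\lambda\E[f(B)]=1-a(s)$, the drift and the mean rate of change due to jumps add up to
\[
-\e^{isw}\ind\{w>0\}+\e^{isw}(1-a(s))=g(w).
\]
The jumps are integrable because $|f(B)|\leq B$, so the compensation formula for Poisson arrivals gives
\[
\E_v[f(V(t))]-f(v)=\int_0^t\E_v[g(V(u))]\diff u .
\]
Integrating against the density $\xi\e^{-\xi t}$ of $T_1$ and applying Fubini's theorem,
\[
\E_v[f(V_1)]-f(v)=\int_0^\infty\e^{-\xi u}\,\E_v[g(V(u))]\diff u=\frac1\xi\E_v[g(V_1)].
\]
This is the claim, since $Y_1(s)=g(V_1)-\xi(f(V_1)-f(V_0))$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:num} and~\ref{prop:den}}

\begin{proof}[Proof of Proposition~\ref{prop:num}]
By \eqref{eq:a} and \eqref{eq:Y}, $|Y_j(s)|\leq2+\xi|V_j-V_{j-1}|$. Between two observations the workload falls by at most the elapsed time, and rises by at most the work that arrives. Using $\E[J(t)^2]=\lambda t\E[B^2]+\rho^2t^2$, we obtain
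\[
\xi^2\E|V_j-V_{j-1}|^2\leq\xi^2\E[T_1^2+J(T_1)^2]=2+\lambda\xi\E[B^2]+2\rho^2\leq4+\lambda\xi M .
\]
Hence $\E|Y_j(s)|^2\leq K_1:=16+2\lambda\xi M$. The $Y_j(s)$ are orthogonal by Lemma~\ref{lem:mg}, so
\[
\E|S_n(s)|^2=\frac1{n^2}\sum_{j=1}^n\E|Y_j(s)|^2\leq\frac{K_1}{n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:den}]
Let $F=\{|D_n(s)|\leq\epsilon\}$. Subtract \eqref{eq:S} at frequency $0$ from \eqref{eq:S} at frequency $s$. The term $p_n$ cancels and $a(0)D_n(0)=1-\rho$, so
\begin{equation}\label{eq:key}
1-\rho-a(s)D_n(s)=S_n(s)-S_n(0)+\frac\xi n\int_{V_0}^{V_n}(\e^{isu}-1)\diff u .
\end{equation}
On $F$ the left side has modulus at least $\delta-2\epsilon>\delta/2$. Thus one of $|S_n(s)|$, $|S_n(0)|$ and $2\xi(V_0+V_n)/n$ exceeds $\delta/6$. Markov's inequality, with Proposition~\ref{prop:num} for the first two and \eqref{eq:mean} for the third, gives
\[
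\P(F)\leq\Big(\frac{72K_1}{\delta^2}+\frac{24\xi\mu}{\delta}\Big)\frac1n .
\]
On $F$ we also have $\frac12\leq|1-D_n(s)|\leq\frac sn\sum_{j=1}^nV_j$, so $\P(F)\leq2\mu s$ by \eqref{eq:mean}. Take $K_2$ to be the larger of the two constants.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A lower bound for the CF estimator}\label{sec:lower}

A lower bound of order $\max\{1,s^2\}/n$ for the CF error is also stated in \cite[Thm.~1]{R}. It plays no part in the risk bound, and it needs two qualifications. First, the error is exactly zero at $s=0$. Second, for fixed $s$ and $n$ the mean square error tends to zero along the family of Example~\ref{ex:gamma}, so the constant cannot be uniform as $\rho\to0$. The following version shows that the order $s^2/n$ is sharp for $s\geq1$ and large $n$.

\begin{proposition}\label{prop:lower}
Under the hypotheses of Theorem~\ref{thm:cf} there is a finite constant $K_3=K_3(\lambda,\xi,\delta,M)$ such that, for all $G\in\mathcal G$, $s\geq1$ and $n\geq1$,
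\[
\E|\widehat\gamma_n^\epsilon(s)-\gamma(s)|^2\geq\frac{s^2}{\lambda^2n}\Big(\rho(1-\rho)-\frac{K_3}{\sqrt n}\Big).
\]
\end{proposition}

\begin{proof}
Evaluating the integral in \eqref{eq:Y} gives
\[
Y_1(s)+\frac{i\xi}{s}\e^{isV_0}=\e^{isV_1}\Big(\ind\{V_1=0\}-a(s)+\frac{i\xi}{s}\Big).
\]
The two terms on the left are orthogonal by Lemma~\ref{lem:mg}. The indicator has variance $\rho(1-\rho)$, and $\Im\{a(s)\}=-\lambda\E[1-\cos(sB)]/s\leq0$. Therefore
\[
\E|Y_1(s)|^2+\frac{\xi^2}{s^2}=\E\big[(\ind\{V_1=0\}-\Re\{a(s)\})^2\big]+\Big(\frac\xi s-\Im\{a(s)\}\Big)^2\geq\rho(1-\rho)+\frac{\xi^2}{s^2}.
\]
By orthogonality and stationarity, $\E|S_n(s)|^2\geq\rho(1-\rho)/n$.

For $s\geq1$ we have $|Y_j(s)|\leq L:=2+2\xi$. By the Azuma--Hoeffding inequality~\cite{Az}, an average of $n$ real martingale differences bounded by $L$ exceeds $t$ in modulus with probability at most $2\e^{-nt^2/(2L^2)}$. Its fourth moment is thus at most $16L^4/n^2$. Applying this to the real and imaginary parts gives $\E|S_n(s)|^4\leq64L^4/n^2$. With $F=\{|D_n(s)|\leq\epsilon\}$, the Cauchy--Schwarz inequality and Proposition~\ref{prop:den} yield
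\[
\E\big[|S_n(s)|^2\ind_F\big]\leq K_3n^{-3/2},\qquad K_3:=8L^2\sqrt{K_2}.
\]
Outside $F$, \eqref{eq:ratio} and $|D_n(s)|\leq1$ show that the error has modulus at least $s|S_n(s)|/\lambda$. The claim follows.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding remarks}\label{sec:conclusion}

Identity \eqref{eq:key} explains why no mixing rate is needed. It writes the deviation of $a(s)D_n(s)$ from $1-\rho$ as an average of martingale differences plus a boundary term of order $1/n$.

Stationarity enters Theorems~\ref{thm:cf} and~\ref{thm:risk} only through \eqref{eq:mean}, and it can be dropped. By \eqref{eq:V}, $V(t)$ is at most $V(0)$ plus the workload of an initially empty queue, and the latter is stochastically dominated by $V$. Hence $\E[V_j]\leq\E[V(0)]+\mu$. Both theorems therefore hold for any initial law with finite mean, with constants that also depend on a bound for that mean.

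The proof does not address whether the exponent $\eta/(1+\eta)$ is optimal, or the case of an unknown arrival rate. Both questions were raised in \cite{R}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
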